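# Exact Limit of Robustness-Promoting Data-Driven LQR: No Tuning Is Consistent for Generic Problems of Order at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bako, and Ozay showed that the gain of the robustness-promoting semidefinite program (SDP) for the direct data-driven linear quadratic regulator (LQR) tends to zero in probability when the regularization weight $\eta$ is fixed. They left open what happens when $\eta$ grows with the data length. For i.i.d. isotropic inputs and noise with densities, we determine the almost sure asymptotics of this gain, uniformly in $\eta$ and in the cost matrices, with no restriction on the spectrum of the system.

We then assume that the state matrix is nonsingular and that its explosive eigenvalues have one-dimensional eigenspaces. If the state dimension is at least two, then for almost every state weight no choice of $\eta$ is consistent, even one made with knowledge of the system. If there is no stable eigenvalue, this holds for every state weight and in every dimension. Under the same assumptions on the state matrix, we compute the smallest asymptotic error to first order in the noise level, and we give a condition under which no tuning stabilizes the system.

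## I. Introduction

A controller can be learned from noisy data by fitting a model, or by placing the data directly in a synthesis program. For LQR, the first approach is accurate whenever the fitted model is [2]. The second is represented by the SDP of De Persis and Tesi [3], which is exact for noise-free data, and by its robustness-promoting (RP) version [4], which adds a penalty with weight $\eta$.

Zeng, Bako, and Ozay [1] showed that both programs fail under Gaussian noise. The unregularized gain is almost surely zero once the data length $T$ is large enough. The RP gain with fixed $\eta$ converges to zero in probability, and their proof gives a bound of order $T^{-1/2}$.

This leaves the question of whether a better choice of $\eta$ repairs the method. In the experiments of [1], the choice $\eta=10T$ prevents the collapse, and its analysis is proposed as future work. More recently, He et al. [5] describe the direct design as inconsistent unless it is regularized with a coefficient that depends on the data size. We show that for the RP program such a coefficient is generically not enough.

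Let $\nu=\sigma_w/\sigma_u$ be the ratio of the noise and input standard deviations. Our results are as follows.

- For every state matrix $A$, Theorem 1 gives the almost sure asymptotics of the RP gain, uniformly over $\eta$ and the cost matrices $Q,R$. For $\eta=o(T)$ the gain is $O(\eta/T)$, and Corollary 1 identifies the leading coefficient. This contains [1, Theorem 3] and improves its rate from $T^{-1/2}$ to $T^{-1}$.
- If $A$ is nonsingular and regular (Definition 1) and the state dimension is at least two, then for almost every $Q$ no choice of $\eta$ is consistent. An explicit inequality certifies this for a given $Q$ (Theorem 2).
- For nonsingular regular $A$, the smallest asymptotic error is $\kappa\nu+o(\nu)$ as $\nu\to0$, with $\kappa$ explicit. When $\kappa>0$, it is attained to first order by a weight proportional to $\sigma_u\sigma_wT$ (Theorem 3).
- If $A$ is regular and $|\det A|>\det(I+\nu^{-2}B^\top B)$, then for large $T$ no choice of $(Q,R,\eta)$ stabilizes the system (Theorem 4).

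Several ingredients have precedents. In predictive control, a two-norm regularizer is known to introduce bias and to be equivalent to a quadratic cost on the predicted trajectory [6], [7], [8]. The preprint [9], which we cite from memory, carries out this elimination for LQR. We therefore claim no novelty for the finite-sample reformulation in Lemma 3. Sample moments of autoregressions with arbitrary roots are studied in [10], [11]. We use the decomposition employed there and prove directly the form of the limit that we need. The new contributions are the uniform limit of the gain and its consequences for tuning. Our conclusions do not concern formulations that reproduce the least-squares design, such as [12].

Section II collects preliminaries, and Section III states the problem. Section IV establishes the uniform limit, and Section V treats arbitrary tuning. Section VI gives examples, and Section VII concludes.

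**Notation.** We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The least singular value is $\underline\sigma$, and the spectral radius is $\rho$. The relations $\succ$ and $\succeq$ include symmetry. The space $\mathbb S^n$ of symmetric $n\times n$ matrices has dimension $d_n=n(n+1)/2$. We set $\oint f=\frac1{2\pi}\int_0^{2\pi}f(e^{i\omega})\,d\omega$. Finally, $\mathfrak m(A)=\prod_i\max(1,|\lambda_i|)$, where the $\lambda_i$ are the eigenvalues of $A$.

## II. Preliminaries

### A. Regular matrices and zero sets

**Definition 1.** A square matrix is *regular* if each of its eigenvalues of modulus greater than one has geometric multiplicity one.

This is the usual condition for consistency of least squares from one trajectory [11], [13]. It holds for almost every matrix, for every $A$ with $\rho(A)\le1$, and for every controllable single-input system.

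We use the following consequence of the implicit function theorem.

**(Z)** Let $f$ be smooth on an open subset of $\mathbb R^D$. The zeros of $f$ at which its derivative has rank at least $n$ form a set of Hausdorff dimension at most $D-n$. The same bound holds for any linear image of this set.

### B. Results from linear quadratic control

For a stabilizable system with a positive definite quadratic stage cost, the optimal value is $x^\top Px$, where $P$ is the unique positive definite solution of the Riccati equation. The optimal feedback is unique, linear, and stabilizing, and $P$ is monotone in the stage cost [14].

Fix $(A,B)$ and put $A_K=A-BK$. We call $K$ *stabilizing* if $\rho(A_K)<1$. For such $K$, and for symmetric $Q_1,R_1$ of any sign, define

$$
\mathcal L_K(X)=\sum_{j\ge0}(A_K^\top)^jXA_K^j,\qquad Z=\mathcal L_K(Q_1+K^\top R_1K),
$$

$$
\mathcal R_K(Q_1,R_1)=R_1K-B^\top ZA_K. \tag{1}
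$$

The residual $\mathcal R_K$ is linear in $(Q_1,R_1)$ and smooth in $K$. It vanishes when $K$ is the LQR gain for $(Q_1,R_1)$. The next lemma is classical; part (iii) comes from Kalman's return difference identity [15].

**Lemma 1.** Suppose $\mathcal R_K(Q_1,R_1)=0$. Put $\Omega_1=R_1+B^\top ZB$ and $G(z)=(zI-A)^{-1}B$.

(i) The derivative of $\mathcal R_K(Q_1,R_1)$ with respect to $K$ is $dK\mapsto\Omega_1\,dK$.

(ii) If $A$ is nonsingular, then $\Omega_1(I-KA^{-1}B)=R_1$.

(iii) If $\Omega_1\succ0$, then $R_1+G^*Q_1G$ is positive definite almost everywhere on the unit circle, and

$$
\oint\log\det(R_1+G^*Q_1G)=\log\det\Omega_1-2\log\mathfrak m(A).
$$

*Proof.* Differentiating the Lyapunov equation for $Z$ gives

$$
dZ-A_K^\top dZ\,A_K=dK^\top\mathcal R_K+\mathcal R_K^\top dK=0.
$$

Thus $dZ=0$, which proves (i). The hypothesis can be written as $\Omega_1K=B^\top ZA$. Multiplying on the right by $A^{-1}B$ proves (ii).

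For complex vectors $x,u$, completing the square gives

$$
x^*Q_1x+u^*R_1u+(Ax+Bu)^*Z(Ax+Bu)-x^*Zx=(u+Kx)^*\Omega_1(u+Kx).
$$

Take $x=G(z)u$ with $|z|=1$, so that $Ax+Bu=zx$. Then

$$
R_1+G^*Q_1G=(I+KG)^*\Omega_1(I+KG).
$$

Since $\det(I+KG)=\det(zI-A_K)/\det(zI-A)$, Jensen's formula proves (iii). ∎

## III. Direct Data-Driven (DDD) LQR

Consider

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{2}
$$

with $(A,B)$ controllable. Throughout, $x_0$, $(u_t)$, and $(w_t)$ are independent. Each sequence is i.i.d. with a density and mean zero. The covariances are $\sigma_u^2I_m$ and $\sigma_w^2I_n$, with $\sigma_u,\sigma_w>0$. This includes the Gaussian setting of [1].

For $Q,R\succ0$, let $P_\star$ solve the Riccati equation for $(A,B,Q,R)$. The optimal controller is $u=-K_\star x$, where

$$
K_\star=\Omega_\star^{-1}B^\top P_\star A,\qquad \Omega_\star=R+B^\top P_\star B.
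$$

The data matrices are

$$
X_0=[x_0\ \cdots\ x_{T-1}],\quad U_0=[u_0\ \cdots\ u_{T-1}],\quad X_1=[x_1\ \cdots\ x_T],\quad
D_T=\begin{bmatrix}X_0\\U_0\\X_1\end{bmatrix}.
$$

The RP program of [4] is

$$
\begin{aligned}
\min_{X,Y,S}\quad&\operatorname{tr}(QX_0Y)+\operatorname{tr}X+\eta\operatorname{tr}S\\
\text{s.t.}\quad&
\begin{bmatrix}X_0Y-I&X_1Y\\ (X_1Y)^\top&X_0Y\end{bmatrix}\succeq0,\quad
\begin{bmatrix}X&\sqrt R\,U_0Y\\ (\sqrt R\,U_0Y)^\top&X_0Y\end{bmatrix}\succeq0,\quad
\begin{bmatrix}S&Y\\Y^\top&X_0Y\end{bmatrix}\succeq0.
\end{aligned}\tag{3}
$$

An optimal $Y$ gives the gain $K_{rp}=-U_0Y(X_0Y)^{-1}$, which depends on $(T,Q,R,\eta)$. The case $\eta=0$ is the unregularized program. Its gain is zero whenever $D_T$ has full row rank [1, Lemma 4].

## IV. The Large-Sample Limit of RP DDD LQR

### A. A limit that is uniform in the tuning

Write $z=(x,u,y)\in\mathbb R^{2n+m}$, where $y$ stands for the next state, and put $v=(u,y)$. Let $M\succeq0$ be partitioned according to $(x,v)$, with $M_{22}\succ0$. We write $M_u$ for the block row of $M$ belonging to $u$, and $M_{ux}$ for its first $n$ columns.

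For $\tilde Q,\tilde R\succ0$, consider the Bellman equation

$$
x^\top Px=x^\top\tilde Qx+\min_{u,y}\{z^\top Mz+u^\top\tilde Ru+y^\top Py\}. \tag{4}
$$

It belongs to a controllable problem with input $v$ and a positive definite stage cost. Hence it has a unique solution $P\succ0$. The minimizer is $u=-Kx$, $y=Fx$, with $\rho(F)<1$. We denote this gain $K$ by $K_M(\tilde Q,\tilde R)$.

For regular $A$, the limit will be described by the equations

$$
\begin{aligned}
H&=P(I+\beta P)^{-1},\qquad K=(R+\alpha I+B^\top HB)^{-1}B^\top HA,\\
P&=Q+\alpha N+K^\top(R+\alpha I)K+A_K^\top HA_K,
\end{aligned}\tag{5}
$$

where $\alpha,\beta\ge0$ and $N\succeq0$. These are the Riccati equations of the system $x^+=Ax+Bu+\sqrt\beta\,g$ with stage cost

$$
x^\top(Q+\alpha N)x+u^\top(R+\alpha I)u+|g|^2.
$$

They therefore have a unique solution $P\succ0$.

Let $n_s$ be the number of eigenvalues of $A$ in the open unit disc, counted with multiplicity. Let the rows of $C\in\mathbb R^{n_s\times n}$ be a basis of the corresponding left invariant subspace, so that $CA=A_sC$ with $\rho(A_s)<1$. For $\nu\ge0$, set

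$$
\Gamma_\nu=\sum_{j\ge0}A_s^jC(BB^\top+\nu^2I)C^\top(A_s^\top)^j,\qquad N_\nu=C^\top\Gamma_\nu^{-1}C. \tag{6}
$$

Controllability gives $\Gamma_0\succ0$. If $n_s=0$, we set $N_\nu=0$. For $\nu,\alpha>0$, let $K_\nu(\alpha)$ be the gain in (5) with

$$
N=N_\nu,\qquad \alpha\beta=\nu^2. \tag{7}
$$

**Theorem 1.** Consider (2), with no restriction on the spectrum of $A$. Almost surely, $M_T:=T(D_TD_T^\top)^{-1}$ converges to a possibly random matrix $M\succeq0$ with $M_{22}\succ0$, and

$$
\sup_{Q,R\succ0,\ \eta>0}\left\|\Big(I+\frac T\eta R\Big)\Big[K_{rp}-K_M\Big(\frac T\eta Q,\frac T\eta R\Big)\Big]\right\|\longrightarrow0. \tag{8}
$$

If $A$ is regular and $\nu=\sigma_w/\sigma_u$, then $M$ is deterministic and is given by

$$
z^\top Mz=\frac{x^\top N_\nu x+|u|^2}{\sigma_u^2}+\frac{|y-Ax-Bu|^2}{\sigma_w^2}. \tag{9}
$$

In that case $K_M(TQ/\eta,TR/\eta)=K_\nu\big(\eta/(T\sigma_u^2)\big)$.

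The Appendix gives a formula for $M$ in the general case. In the regular case, the program makes two errors. It inflates the cost through $\alpha$, and it relies on a fictitious actuator of strength $\beta$ that the plant does not have. The true problem has $\alpha=\beta=0$, whereas tuning $\eta$ only moves along the hyperbola (7).

**Corollary 1.** Fix $Q,R\succ0$. Let $\eta_T>0$ be any weights, possibly data-dependent, with $\eta_T/T\to0$ almost surely. Then

$$
\frac T{\eta_T}K_{rp}\longrightarrow R^{-1}M_{ux}\quad\text{almost surely.}
$$

For regular $A$, the limit is $\sigma_w^{-2}R^{-1}B^\top A$.

### B. Proofs of Theorem 1 and Corollary 1

We first check that $M_T$ is defined.

**Lemma 2.** If $T\ge2n+m$, then $D_T$ has full row rank almost surely.

*Proof.* It suffices to take $T=2n+m$. Given $x_0$, the variables $x_1,\dots,x_T,u_0,\dots,u_{T-1}$ have a joint density. We therefore need only show that $\det D_T$ is a nonzero polynomial in them.

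Choose a basis $b_1,\dots,b_n$ of $\mathbb R^n$, with $b_1=x_0$ if $x_0\ne0$. Take $(x_0,\dots,x_{2n})$ to be

$$
(0,b_1,0,b_2,\dots,0,b_n,0)\ \text{ if }x_0=0,\qquad (b_1,0,b_2,0,\dots,b_n,0,b_1)\ \text{ otherwise}.
$$

Let the first $2n$ inputs vanish and the last $m$ form a basis of $\mathbb R^m$. The first $2n$ columns of $D_T$ are then the vectors $(b_i,0,0)$ and $(0,0,b_i)$, so $D_T$ is nonsingular. ∎

Together with [1, Lemma 4], this also lowers the horizon in [1, Theorem 2] from $(m+n)(n+1)+n$ to $2n+m$. Next we solve the SDP.

**Lemma 3.** If $D_T$ has full row rank and $\eta>0$, then (3) attains its minimum, and every minimizer gives $K_{rp}=K_{M_T}(TQ/\eta,TR/\eta)$.

*Proof.* Put $\tilde Q=TQ/\eta$ and $\tilde R=TR/\eta$. For feasible $Y$, write

$$
\Sigma_c=X_0Y,\qquad V=Y\Sigma_c^{-1},\qquad \Lambda=D_TV=\begin{bmatrix}I\\L\end{bmatrix},\qquad L=\begin{bmatrix}-K\\F\end{bmatrix}.
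$$

By Schur complements, the first constraint says $\Sigma_c\succ0$ and $\Sigma_c\succeq I+F\Sigma_cF^\top$. After minimization over $X$ and $S$, the objective multiplied by $T/\eta$ is

$$
\operatorname{tr}\big[(\tilde Q+K^\top\tilde RK+TV^\top V)\Sigma_c\big].
$$

Moreover, $TV^\top V\succeq\Lambda^\top M_T\Lambda$, with equality for $V=D_T^\dagger\Lambda$.

Let $P$ solve (4) with $M=M_T$, and let $v=L_0x$ be its minimizer. Put $\Omega=(M_T)_{22}+\operatorname{diag}(\tilde R,P)$. Completing the square gives

$$
\tilde Q+K^\top\tilde RK+\Lambda^\top M_T\Lambda=P-F^\top PF+(L-L_0)^\top\Omega(L-L_0).
$$

The scaled objective is therefore at least $\operatorname{tr}P+\operatorname{tr}[(L-L_0)^\top\Omega(L-L_0)]$. The value $\operatorname{tr}P$ is attained by $L=L_0$, $V=D_T^\dagger\Lambda$, and $\Sigma_c=I+F\Sigma_cF^\top$. Hence every minimizer has $L=L_0$. ∎

Pointwise continuity of Riccati solutions does not give (8). The weights range over a noncompact set, and the closed-loop poles can approach the unit circle. The next lemma deals with both difficulties.

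**Lemma 4.** Let $M_k\succeq0$ converge to $M$, with $M_{22}\succ0$. Then

$$
\sup_{\tilde Q,\tilde R\succ0}\big\|(I+\tilde R)[K_{M_k}(\tilde Q,\tilde R)-K_M(\tilde Q,\tilde R)]\big\|\to0.
$$

*Proof.* Both $M_k$ and $M$ lie below $M+\|M_k-M\|I$. It thus suffices to compare two sequences $0\preceq M'\preceq M''$ converging to $M$, along arbitrary sequences of weights. We suppress the index $k$ and take it large. Constants $c$ do not depend on it.

Let $P',P''$ solve (4), with minimizers $v=L'x$ and $v=L''x$. Put $\Delta=P''-P'\succeq0$ and $W=(I+P')^{1/2}$.

**Step 1: Bounds independent of the weights.** Comparing $v=(u,y)=L'x$ with $v=0$ in (4) gives

$$
v^\top M'_{22}v+u^\top\tilde Ru+y^\top P'y\le-2v^\top M'_{21}x.
$$

Thus $L'$ and $WF'$ are bounded.

Let $\Omega'=M'_{22}+\operatorname{diag}(\tilde R,P')$. Subtracting the two Bellman equations gives

$$
x^\top\Delta x=\min_h\{h^\top\Omega'h+z^\top(M''-M')z+y^\top\Delta y\},\qquad (u,y)=L'x+h. \tag{10}
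$$

The minimizer is $h=(L''-L')x$. Restricting to $h=(0,g)$ yields

$$
x^\top\Delta x\le o(1)|x|^2+\min_g\{c|Wg|^2+(F'x+g)^\top\Delta(F'x+g)\}. \tag{11}
$$

The choice $g=-F'x$ shows that $\Delta$ is bounded.

**Step 2: A rescaled difference vanishes.** The matrices $\hat\Delta=W^{-1}\Delta W^{-1}$ and $\hat F=WF'W^{-1}$ are bounded, and $\rho(\hat F)<1$. By (11), each joint limit point $(\Delta_0,F_0)$ satisfies

$$
0\preceq\Delta_0\preceq F_0^\top\Delta_0(I+\Delta_0/c)^{-1}F_0,\qquad \rho(F_0)\le1. \tag{12}
$$

Let $\mathcal N=\ker\Delta_0$. By (12), the preimage of $\mathcal N$ under $F_0$ is contained in $\mathcal N$. This preimage has dimension at least $\dim\mathcal N$, so it equals $\mathcal N$. In particular, $\mathcal N$ is $F_0$-invariant.

Suppose $\Delta_0\ne0$, and let $\Delta_1,F_1$ be the compressions of $\Delta_0,F_0$ to $\mathcal N^\perp$. Then $\Delta_1\succ0$, and (12) holds for $(\Delta_1,F_1)$. Taking determinants gives

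$$
\det(I+\Delta_1/c)\le(\det F_1)^2\le1,
$$

which is impossible. Hence $\hat\Delta\to0$.

**Step 3: The gains converge.** Taking $h=0$ in (10) gives $\|\Delta\|\le o(1)+\|\hat\Delta\|\,\|WF'\|^2\to0$. Evaluating (10) at its minimizer gives

$$
(L''-L')^\top M'_{22}(L''-L')\preceq\Delta,
$$

so $L''-L'\to0$. Finally, stationarity in $u$ reads

$$
\tilde RK'=M'_u\begin{bmatrix}I\\L'\end{bmatrix}, \tag{13}
$$

and likewise for $K''$. Thus $\tilde R(K''-K')\to0$ as well. ∎

*Proof of Theorem 1.* Lemma 8 in the Appendix gives the convergence of $M_T$ and formula (9). Lemmas 3 and 4 then give (8). For regular $A$, multiply the stage cost in (4) by $\eta/T$ and substitute $y=Ax+Bu+\sqrt\beta\,g$. This produces the problem defining (5), with $\alpha=\eta/(T\sigma_u^2)$ and $\beta=T\sigma_w^2/\eta$. ∎

*Proof of Corollary 1.* For $M=M_T$, the minimizer in (4) is

$$
L=-[(M_T)_{22}+\operatorname{diag}(\tilde R,P)]^{-1}(M_T)_{21}.
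$$

Since $P\succeq\tilde Q$ and $M_T$ is bounded, $L=O(\eta_T/T)$. Equation (13) gives $(T/\eta_T)RK_{rp}\to M_{ux}$. In the regular case, (9) gives $M_{ux}=\sigma_w^{-2}B^\top A$. ∎

## V. RP DDD LQR With Arbitrary Tuning

### A. Inconsistency and loss of stability

Let $A$ be regular, and fix $Q,R\succ0$. By Theorem 1, almost surely,

$$
\lim_{T\to\infty}\ \inf_{\eta>0}\|K_{rp}-K_\star\|_F=\delta_\nu:=\inf_{\alpha>0}\|K_\nu(\alpha)-K_\star\|_F. \tag{14}
$$

The infimum on the left is taken after the data are observed. Thus $\delta_\nu>0$ rules out consistency for every tuning rule, including a rule that knows $(A,B)$.

Define $\gamma_\nu=\operatorname{tr}(\Gamma_\nu^{-1}\Gamma_0)$, with $\gamma_\nu=0$ if $n_s=0$. Then $0\le\gamma_\nu\le\gamma_0=n_s$.

**Theorem 2.** Let $A$ be regular and nonsingular. Fix $R\succ0$ and $\nu>0$.

(a) The set of $Q\succ0$ with $\delta_\nu=0$ has Hausdorff dimension at most $d_n-(n-1)$. In particular, if $n\ge2$, then $\delta_\nu>0$ for Lebesgue almost every $Q$.

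(b) For a given $Q\succ0$, we have $\delta_\nu>0$ whenever

$$
\det(I+R^{-1}B^\top P_\star B)>\mathfrak m(A)^2\Big(1+\frac{\gamma_\nu}m\Big)^m. \tag{15}
$$

If $n_s=0$, then (15) holds for all $Q,R\succ0$.

To quantify the error for small noise, define

$$
\Phi_1=-\Omega_\star^{-1}\mathcal R_{K_\star}(N_0,I),\qquad \Phi_2=\Omega_\star^{-1}\mathcal R_{K_\star}(P_\star^2,0).
$$

**Theorem 3.** Let $A$ be regular and nonsingular, and fix $Q,R\succ0$. Then

$$
\lim_{\nu\to0}\frac{\delta_\nu}\nu=\kappa:=\sqrt{2\|\Phi_1\|_F\|\Phi_2\|_F+2\langle\Phi_1,\Phi_2\rangle}. \tag{16}
$$

If $\kappa>0$, the weight

$$
\eta=\sqrt{\|\Phi_2\|_F/\|\Phi_1\|_F}\ \sigma_u\sigma_wT
$$

has limiting error $\kappa\nu+O(\nu^2)$. For fixed $R$, the set of $Q$ with $\kappa=0$ has Hausdorff dimension at most $d_n-(n-1)$. Moreover, $\kappa>0$ whenever (15) holds with $\nu=0$.

The last result allows $Q$ and $R$ to be tuned as well.

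**Theorem 4.** Let $A$ be regular. Almost surely,

$$
\lim_{T\to\infty}\ \inf_{Q,R\succ0,\ \eta>0}|\det(A-BK_{rp})|=\frac{|\det A|}{\det(I+\nu^{-2}B^\top B)}. \tag{17}
$$

Suppose either that the right side exceeds one, or that $\rho(A)>1$ and $\nu$ exceeds a constant depending only on $(A,B)$. Then, almost surely, for all large $T$ no choice of $(Q,R,\eta)$ gives a stabilizing gain.

### B. Proofs of Theorems 2–4

For the solution of (5), put

$$
E=(I+\beta P)^{-1},\qquad F=EA_K,\qquad \Omega=R+\alpha I+B^\top HB.
$$

**Lemma 5.** The solution of (5) has the following properties.

(i) $EPE\preceq P$, $F^\top PF\prec P$, and

$$
A_K=[I+B(R+\alpha I)^{-1}B^\top H]^{-1}A. \tag{18}
$$

(ii) It is smooth in $(Q,N,\alpha,\beta)$, including at $\alpha=0$ and $\beta=0$. When only $Q$ varies, $dP$ ranges over all of $\mathbb S^n$, and

$$
dH=E\,dP\,E,\qquad dK=\Omega^{-1}B^\top dH\,A_K. \tag{19}
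$$

(iii) If $K$ is stabilizing, then $\mathcal R_K(Q+\alpha N-\beta PH,R+\alpha I)=0$, with $Z=H$ in (1). Equivalently,

$$
\mathcal R_K(Q,R)+\alpha\mathcal R_K(N,I)-\mathcal R_K(\beta PH,0)=0. \tag{20}
$$

*Proof.* We have $EPE\preceq H\preceq P$, so (5) gives $P\succeq Q+F^\top PF$. Also $(R+\alpha I)K=B^\top HA_K$, which gives (18).

Regard the right side of the last equation in (5) as a function of $P$. Since $K$ minimizes it, its derivative is $X\mapsto F^\top XF$. By (i), $\rho(F)<1$. The implicit function theorem gives smoothness and $dP-F^\top dP\,F=dQ$. Differentiating $H=(P^{-1}+\beta I)^{-1}$ and $\Omega K=B^\top HA$ gives (19).

Finally, $P=H+\beta PH$ turns the last equation in (5) into the Lyapunov equation for $Z=H$. The residual then vanishes because $(R+\alpha I)K=B^\top HA_K$. ∎

If $K=K_\star$ and $\alpha>0$, then (20) forces $\mathcal R_K(N-(\beta/\alpha)PH,I)=0$. The next lemma shows that this places at least $n$ independent conditions on $Q$, while tuning supplies only one free parameter.

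**Lemma 6.** Let $A$ be nonsingular. Fix $R\succ0$, $N\succeq0$, and $\alpha,s\ge0$, and put $\beta=\alpha s$. On the open set of $Q\succ0$ for which the gain in (5) is stabilizing, define

$$
\Xi(Q)=\mathcal R_K(N-sPH,I).
$$

At every zero of $\Xi$, its derivative has rank at least $n$.

*Proof.* **Step 1: The derivative.** At a zero, let $\Omega_1$ be the matrix of Lemma 1 for the weights $(N-sPH,I)$, and put $J=I-KA^{-1}B$. Lemmas 1(ii) and 5(iii) give $\Omega_1J=I$ and $\Omega J=R+\alpha I$. Hence

$$
\Omega_1\Omega^{-1}=(R+\alpha I)^{-1}.
$$

By Lemma 1(i) and (19),

$$
d\Xi=\big[(R+\alpha I)^{-1}B^\top dH+sB^\top\mathcal L_K(d(PH))\big]A_K.
$$

Since $B\ne0$, the matrix $R$ has an eigenvector $p$ with $b:=Bp\ne0$. Let $r>0$ be its eigenvalue. Writing $X=dP$, we obtain

$$
p^\top d\Xi=b^\top\mathcal T(X)A_K,\qquad \mathcal T(X):=\frac{EXE}{r+\alpha}+s\mathcal L_K(d(PH)).
$$

The matrix $A_K$ is nonsingular by (18), and $Y\mapsto b^\top Y$ maps $\mathbb S^n$ onto $\mathbb R^{1\times n}$. It therefore suffices to prove that the linear map $\mathcal T:\mathbb S^n\to\mathbb S^n$ is injective.

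**Step 2: Injectivity.** Suppose $\mathcal T(X)=0$ with $X\ne0$. Applying $\mathcal L_K^{-1}$ gives

$$
EXE-F^\top XF+s(r+\alpha)\,d(PH)=0. \tag{21}
$$

After replacing $X$ by $-X$ if necessary, there are $\mu>0$ and $\xi\ne0$ with $X\preceq\mu P$ and $X\xi=\mu P\xi$.

If $\beta>0$, then $PH=(P-H)/\beta$, so $d(PH)=(X-EXE)/\beta$. With $\theta=\alpha/(r+\alpha)\in(0,1)$, equation (21) and Lemma 5(i) give

$$
X=(1-\theta)EXE+\theta F^\top XF\preceq\mu[(1-\theta)EPE+\theta F^\top PF]\prec\mu P.
$$

This contradicts $X\xi=\mu P\xi$.

If $\beta=0$, then $E=I$ and $d(PH)=PX+XP$. The quadratic form of the left side of (21) at $\xi$ is at least

$$
\mu\,\xi^\top(P-F^\top PF)\xi+2s(r+\alpha)\mu|P\xi|^2>0,
$$

again a contradiction. ∎

Condition (15) comes from a different obstruction, in the frequency domain.

**Lemma 7.** Let $A$ be nonsingular and $\nu\ge0$. If $\mathcal R_{K_\star}(N',I)=0$ for some symmetric $N'\preceq N_\nu$, then (15) fails.

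*Proof.* Let $\Omega_1$ belong to the weights $(N',I)$. Applying Lemma 1(ii) to these weights and to $(Q,R)$ gives $\Omega_1=R^{-1}\Omega_\star$. This matrix is symmetric and has positive eigenvalues, so $\Omega_1\succ0$.

Lemma 1(iii), the arithmetic-geometric mean inequality, and concavity of the logarithm give

$$
\log\frac{\det(R^{-1}\Omega_\star)}{\mathfrak m(A)^2}
=\oint\log\det(I+G^*N'G)
\le m\log\Big(1+\frac1m\oint\operatorname{tr}(G^*N_\nu G)\Big).
$$

Since $CG(z)=(zI-A_s)^{-1}CB$, Parseval's identity gives $\oint CGG^*C^\top=\Gamma_0$. The last integral in the display therefore equals $\gamma_\nu$. ∎

*Proof of Theorem 2.* We first extend $K_\nu$ to $[0,\infty]$, and then examine when it can equal $K_\star$.

**Step 1: The endpoints.** Since $\|H\|\le1/\beta=\alpha/\nu^2$, we have $K_\nu(\alpha)\to0$ as $\alpha\to0$. On the other hand, $K_\star\ne0$, because $B\ne0$ and $A$ is nonsingular.

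The matrices $\tilde P=P/\alpha$ and $\tilde H=H/\alpha$ solve (5) with $(Q+\alpha N,R+\alpha I,\beta)$ replaced by $(Q/\alpha+N_\nu,R/\alpha+I,\nu^2)$. By monotonicity in the cost, $\tilde P$ decreases to a limit as $\alpha\to\infty$. If $Q'\preceq cQ$ with $c\ge1$, then $\tilde P(Q',c\alpha)\preceq\tilde P(Q,\alpha)$. Exchanging $Q$ and $Q'$ shows that the limit does not depend on $Q$.

Consequently, $K_\nu(\alpha)$ has a limit $K_\nu(\infty)$ independent of $Q$, and $\beta PH/\alpha=\nu^2\tilde P\tilde H$ has a positive semidefinite limit. By compactness, $\delta_\nu=0$ exactly when $K_\nu(\alpha)=K_\star$ for some $\alpha\in(0,\infty]$.

**Step 2: Part (a).** If equality holds at a finite $\alpha$, then by (20), $(Q,\alpha)$ is a zero of $\Xi$ with $N=N_\nu$ and $s=\nu^2/\alpha^2$. This map is jointly smooth in its $d_n+1$ variables. By Lemma 6 and (Z), the corresponding matrices $Q$ form a set of dimension at most $d_n+1-n$.

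If equality holds at infinity, then $K_\star(Q)$ equals a fixed matrix. By (19) with $\alpha=\beta=0$, the derivative of $Q\mapsto K_\star$ has rank at least $n$ everywhere. These $Q$ therefore form a set of dimension at most $d_n-n$.

**Step 3: Part (b).** Suppose $\delta_\nu=0$. Divide (20) by $\alpha$, passing to the limit if equality occurs at infinity. In that case $K_\nu(\alpha)$ is stabilizing for large $\alpha$, so (20) applies. We obtain $\mathcal R_{K_\star}(N',I)=0$ with $N'\preceq N_\nu$. By Lemma 7, (15) fails.

Finally, Lemma 1(iii) for $(Q,R)$ gives

$$
\log\frac{\det(R^{-1}\Omega_\star)}{\mathfrak m(A)^2}=\oint\log\det(I+R^{-1}G^*QG)>0.
$$

This is (15) when $n_s=0$. ∎

*Proof of Theorem 3.* We expand the gain near $\alpha=\beta=0$, and then show that distant values of $(\alpha,\beta)$ cannot do better.

**Step 1: Expansion and upper bound.** At $\alpha=\beta=0$, the gain equals $K_\star$ for every $N$. Differentiate (20) there using Lemma 1(i). Along (7) we have $N_\nu=N_0+O(\alpha\beta)$, so

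$$
K_\nu(\alpha)-K_\star=\alpha\Phi_1+\beta\Phi_2+O(\alpha^2+\beta^2). \tag{22}
$$

Also $\Phi_2\ne0$, since $\Omega_\star\Phi_2A_{K_\star}^{-1}B=-B^\top\mathcal L_{K_\star}(P_\star^2)B\ne0$.

For $\tau>0$,

$$
\|\tau\Phi_1+\tau^{-1}\Phi_2\|_F^2=\kappa^2+\big(\tau\|\Phi_1\|_F-\tau^{-1}\|\Phi_2\|_F\big)^2. \tag{23}
$$

Taking $\alpha=\tau\nu$ and $\beta=\nu/\tau$, and then the infimum over $\tau$, gives $\limsup_{\nu\to0}\delta_\nu/\nu\le\kappa$. This choice corresponds to $\eta=\tau\sigma_u\sigma_wT$, which also proves the assertion about the weight. For the lower bound we may assume $\kappa>0$, so that $\Phi_1\ne0$.

**Step 2: Localization.** We claim that, along any sequence with $\nu\to0$ and $K=K_\nu(\alpha)\to K_\star$, both $\alpha$ and $\beta$ tend to zero. Eventually $K$ is stabilizing, and $\mathcal R_K\to\mathcal R_{K_\star}$ as linear maps.

Using $u=-K_\star x$ and $g=0$ in the problem defining (5) gives $\|P\|\le c(1+\alpha)$. If $\alpha$ stays bounded away from zero along a subsequence, then

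$$
\frac{\|\beta PH\|}\alpha\le c^2\nu^2\frac{(1+\alpha)^2}{\alpha^2}\to0.
$$

Dividing (20) by $\alpha$ gives $\mathcal R_{K_\star}(N_0,I)=0$ in the limit. This contradicts $\Phi_1\ne0$. Hence $\alpha\to0$.

Now (20) gives $B^\top\mathcal L_K(\beta PH)A_K\to0$. Since $A_K^{-1}$ is bounded, also $B^\top\mathcal L_K(\beta PH)B\to0$. With $q=\underline\sigma(Q)$,

$$
\mathcal L_K(\beta PH)\succeq\beta P^2(I+\beta P)^{-1}\succeq\frac{\beta q^2}{1+\beta q}I.
$$

Thus $\beta\to0$, proving the claim.

**Step 3: Lower bound.** Choose $\alpha$ so that the error is within $\nu^2$ of $\delta_\nu$. By Steps 1 and 2, $\alpha,\beta\to0$ as $\nu\to0$. Since $\kappa>0$, no nontrivial nonnegative combination of $\Phi_1,\Phi_2$ vanishes. Hence $\|\alpha\Phi_1+\beta\Phi_2\|_F\ge c(\alpha+\beta)$ for some $c>0$. Equations (22) and (23) now give

$$
\delta_\nu+\nu^2\ge(1-o(1))\|\alpha\Phi_1+\beta\Phi_2\|_F\ge(1-o(1))\kappa\nu.
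$$

This proves (16).

**Step 4: Positivity of $\kappa$.** Since $\Phi_2\ne0$, we have $\kappa=0$ exactly when $\Phi_1+s\Phi_2=0$ for some $s\ge0$. Equivalently,

$$
\mathcal R_{K_\star}(N_0-sP_\star^2,I)=0.
$$

Lemma 6 with $\alpha=0$, and (Z) in the variables $(Q,s)$, give the dimension bound. Lemma 7 with $\nu=0$ gives the last assertion. ∎

*Proof of Theorem 4.* We have $H\preceq\beta^{-1}I$, $R+\alpha I\succeq\alpha I$, and $\alpha\beta=\nu^2$. Therefore (5) and (18) give

$$
\|K_\nu(\alpha)\|\le\frac{\|A\|\|B\|}{\nu^2},
$$

$$
|\det A_{K_\nu(\alpha)}|=\frac{|\det A|}{\det(I+(R+\alpha I)^{-1}B^\top HB)}\ge\frac{|\det A|}{\det(I+\nu^{-2}B^\top B)}.
$$

For fixed $\alpha$, let $R\to0$ and $Q=qI$ with $q\to\infty$. Then $H\to\beta^{-1}I$, so the determinant bound is approached. The gains are uniformly bounded, so the uniform convergence (8) proves (17).

If the right side of (17) exceeds one, then eventually every closed-loop matrix has determinant of modulus greater than one and is unstable. If $\rho(A)>1$, choose $\epsilon>0$ such that $\rho(A-BK)>1$ whenever $\|K\|\le\epsilon$. For $\nu^2>\|A\|\|B\|/\epsilon$, the norm bound and (8) eventually place every $K_{rp}$ in this ball. ∎

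## VI. Examples

### A. The second-order system of [1]

The experiments in [1] use $Q=I_2$, $R=1$, and

$$
A=\begin{bmatrix}0.8878&0.2232\\0.3491&0.3726\end{bmatrix},\qquad B=\begin{bmatrix}-0.6808\\0.3726\end{bmatrix}.
$$

The eigenvalues of $A$ are approximately $1.010$ and $0.250$. For the matrices as printed,

$$
P_\star\approx\begin{bmatrix}2.920&0.824\\0.824&1.407\end{bmatrix},\qquad K_\star\approx[-0.706\ \ {-0.182}].
$$

This gain differs slightly from the one reported in [1]. The left side of (15) is approximately $2.13$. The right side is at most $2\mathfrak m(A)^2\approx2.04$ for every $\nu\ge0$. Thus no tuning is consistent at any positive noise level, and $\kappa>0$. In the experiment with $\sigma_u=\sigma_w=1$ and $\eta=10T$, the gain converges almost surely to $K_1(10)\ne K_\star$.

### B. Scalar systems

The restriction $n\ge2$ in Theorem 2(a) is necessary. Let $n=m=1$ and $0<|A|<1$. Then $N_\nu>0$, so $K_\nu(\infty)$ is nonzero and has the sign of $AB$. The gain $K_\star$ has the same sign and tends to zero as $Q\to0$. By the intermediate value theorem, $\delta_\nu=0$ for all sufficiently small $Q$.

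For scalar systems, (17) also gives the exact stabilization threshold. For large $T$, some tuning of $(Q,R,\eta)$ stabilizes if $|A|<1+B^2/\nu^2$, and none does if $|A|>1+B^2/\nu^2$.

### C. Failure at small noise

Take a controllable single-input system with $\|B\|=1$ and all eigenvalues of modulus at least two. By Theorem 4, for large $T$ no tuning stabilizes it once $\nu^2>1/(2^n-1)$. A noise level exponentially small in the dimension is therefore enough.

## VII. Conclusion and Future Work

We determined the large-sample behavior of RP DDD LQR uniformly over its tuning parameters. For regular systems, the weight $\eta$ trades an inflated cost against a fictitious actuator, and the product of their strengths is fixed at $\sigma_w^2/\sigma_u^2$. For nonsingular regular systems of order at least two, this tradeoff leaves a nonzero error for almost every state weight.

Two questions remain open. Theorem 1 covers singular and irregular state matrices, but our proofs of Theorems 2 and 3 do not. We also give no finite-sample rate for the uniform convergence in (8).

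## References

[1] X. Zeng, L. Bako, and N. Ozay, "Noise sensitivity of the semidefinite programs for direct data-driven LQR," arXiv:2412.19705, 2024.

[2] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, 2020.

[4] C. De Persis and P. Tesi, "Low-complexity learning of linear quadratic regulators from noisy data," *Automatica*, 2021.

[5] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[6] F. Dörfler, J. Coulson, and I. Markovsky, "Bridging direct and indirect data-driven control formulations via regularizations and relaxations," arXiv:2101.01273, 2021.

[7] M. Klädtke and M. Schulze Darup, "Implicit predictors in regularized data-driven predictive control," arXiv:2307.10750, 2023.

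[8] P. Mattsson, F. Bonassi, V. Breschi, and T. B. Schön, "On the equivalence of direct and indirect data-driven predictive control approaches," *IEEE Control Syst. Lett.*, 2024.

[9] M. Klädtke, F. Zhao, F. Dörfler, and M. Schulze Darup, "On the effect of quadratic regularization in direct data-driven LQR," preprint (cited from memory; not verified).

[10] T. L. Lai and C. Z. Wei, "Asymptotic properties of multivariate weighted sums with applications to stochastic regression in linear dynamic systems," in *Multivariate Analysis VI*, 1985.

[11] B. Nielsen, "Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination," Nuffield College working paper, 2008.

[12] F. Dörfler, P. Tesi, and C. De Persis, "On the certainty-equivalence approach to direct data-driven LQR design," *IEEE Trans. Autom. Control*, 2023.

[13] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

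[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[15] R. E. Kalman, "When is a linear control system optimal?," *J. Basic Eng.*, 1964.

## Appendix

Here we prove that $M_T$ converges. Put

$$
e_t=(u_t,w_t),\qquad \Sigma=\operatorname{diag}(\sigma_u^2I,\sigma_w^2I),\qquad \bar B=[B\ \ I].
$$

Let $\Pi_s,\Pi_c,\Pi_e$ be the spectral projections of $A$ for eigenvalues inside, on, and outside the unit circle. Negative powers of $A$ below act on the range of $\Pi_e$.

Extend $(e_t)$ to a two-sided i.i.d. sequence independent of $x_0$, and define

$$
\xi_t=\sum_{j\ge0}A^j\Pi_s\bar Be_{t-1-j}-\sum_{j\ge0}A^{-j-1}\Pi_e\bar Be_{t+j},\qquad \zeta=\Pi_e(x_0-\xi_0).
$$

The process $(\xi_t,e_t)$ is stationary, ergodic, and square integrable. Moreover,

$$
x_t=\xi_t+A^t\Pi_s(x_0-\xi_0)+\Pi_cx_t+A^t\zeta. \tag{24}
$$

Define the subspaces

$$
\mathcal K=\operatorname{span}\{\zeta,A\zeta,\dots,A^{n-1}\zeta\},\qquad \mathcal V=\operatorname{range}\Pi_c+\mathcal K,\qquad \mathcal W=\mathcal V^\perp\times\mathbb R^{m+n}.
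$$

For $c=(a,b)\in\mathbb R^n\times\mathbb R^{m+n}$, set

$$
g_c(z)=\big[a^\top(zI-A)^{-1}\bar B+b^\top\big]\Sigma^{1/2},\qquad \varphi(c)=\oint|g_c|^2\in[0,\infty].
$$

Since $\bar B$ has full row rank, $\varphi(c)>0$ for $c\ne0$.

**Lemma 8.** Almost surely, $M_T\to M$, where

$$
z^\top Mz=\max_{c\in\mathcal W}\{2c^\top(x,u,y-Ax-Bu)-\varphi(c)\}. \tag{25}
$$

This matrix satisfies $M_{22}\succ0$. If $A$ is regular, it is almost surely given by (9).

*Proof.* Let $S_T=T^{-1}\sum_{t<T}(x_t,e_t)(x_t,e_t)^\top$. We work on the event of probability one on which:

- $|e_t|=O(\sqrt{1+|t|})$;
- the sample averages of all lagged products $e_{t+i}e_{t+j}^\top$ converge to their expectations;
- the sample second moment matrix of $(\xi_t,e_t)$ converges to its expectation.

These properties follow from the Borel–Cantelli lemma and the ergodic theorem. On this event, $x_t-A^t\zeta$ grows at most polynomially.

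**Step 1: Convergence on $\mathcal W$.** If $c=(a,b)\in\mathcal W$, then (24) shows that $a^\top(x_t-\xi_t)$ decays exponentially. The filter from $\Sigma^{-1/2}e_t$ to $a^\top\xi_t+b^\top e_t$ has transfer function $g_c$. Hence $c^\top S_Tc\to\varphi(c)<\infty$.

**Step 2: A lower bound along moving directions.** Suppose $T_k\to\infty$, $c_k=(a_k,b_k)\to c=(a,b)$, and $c_k^\top S_{T_k}c_k$ is bounded. We show that

$$
c\in\mathcal W,\qquad \liminf_k c_k^\top S_{T_k}c_k\ge\varphi(c). \tag{26}
$$

Let $\chi$ be the characteristic polynomial of $A$, and let $\mathsf S$ be the forward shift. The sequence $f_t=a_k^\top x_t+b_k^\top e_t$ satisfies

$$
\chi(\mathsf S)f_t=p_k(\mathsf S)e_t,\qquad p_k(z)=a_k^\top\operatorname{adj}(zI-A)\bar B+\chi(z)b_k^\top.
$$

Let $\psi$ be a nonzero real polynomial with $|\psi\chi|\le1$ on the unit circle, and put $\ell=\deg(\psi\chi)$. Parseval's identity, applied to $f_0,\dots,f_{T_k-1}$ extended by zeros, gives

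$$
\sum_{t=0}^{T_k-1}f_t^2\ge\sum_{t=0}^{T_k-1-\ell}|(\psi p_k)(\mathsf S)e_t|^2.
$$

Dividing by $T_k$ and using the convergence of lagged products gives

$$
\liminf_k c_k^\top S_{T_k}c_k\ge\oint|\psi\chi|^2|g_c|^2.
$$

There are such polynomials $\psi_j$ with $|\psi_j\chi|\to1$ away from the zeros of $\chi$. To construct them, approximate the even continuous function $1/(|\chi(e^{i\omega})|+1/j)$ sufficiently closely by a cosine polynomial, and multiply by a power of $z$. Fatou's lemma now gives the inequality in (26).

In particular, $\varphi(c)<\infty$. Thus $g_c$ has no pole on the unit circle. Since $\bar B$ has full row rank, this implies $a^\top\Pi_c=0$.

It remains to show $a\perp\mathcal K$. For $t<T_k$ we have $|f_t|=O(\sqrt{T_k})$, so $|a_k^\top A^t\zeta|$ is bounded by a polynomial in $T_k$. Fix $v\in\mathcal K$. The vector $A^{-(T_k-n)}v$ lies in $\mathcal K$ and is exponentially small. It can therefore be written as $\sum_{j<n}\epsilon_{kj}A^j\zeta$ with exponentially small coefficients. Consequently,

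$$
a_k^\top v=\sum_{j<n}\epsilon_{kj}\,a_k^\top A^{T_k-n+j}\zeta\to0.
$$

This proves (26).

**Step 3: Inversion.** Applying (26) to unit vectors shows that $\liminf_T\underline\sigma(S_T)>0$. For fixed $h$,

$$
h^\top S_T^{-1}h=\max_c\{2c^\top h-c^\top S_Tc\}.
$$

The maximizers $c_T=S_T^{-1}h$ are bounded, as are the numbers $c_T^\top S_Tc_T=h^\top c_T$. By Step 2, the limit superior is at most $\max_{c\in\mathcal W}\{2c^\top h-\varphi(c)\}$. By Step 1, the limit inferior is at least this value.

For $h=(x,u,y-Ax-Bu)$ we have $h^\top S_T^{-1}h=z^\top M_Tz$. This proves the convergence and (25).

The maximum in (25) vanishes exactly when $h\perp\mathcal W$. Therefore

$$
\ker M=\{(x,0,Ax):x\in\mathcal V\},
$$

which implies $M_{22}\succ0$.

**Step 4: The regular case.** Suppose $A$ is regular. If $\Pi_e\ne0$, the restriction of $A$ to $\operatorname{range}\Pi_e$ is cyclic, and its noncyclic vectors form a proper algebraic subset. The vector $\zeta$ has a density on this space, because it contains the independent summand $A^{-1}\Pi_ew_0$. Hence $\mathcal K=\operatorname{range}\Pi_e$ almost surely. This equality is trivial if $\Pi_e=0$.

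Thus $\mathcal V^\perp=\operatorname{range}C^\top$. For $a=C^\top a'$, Parseval's identity gives

$$
\varphi(a,b)=\sigma_u^2\,a'^\top\Gamma_\nu a'+b^\top\Sigma b.
$$

Maximizing over $a'$ and $b$ in (25) gives (9). ∎
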